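# Vector-Quantized Random Projections and the Fisher Information for Cosine Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Mitzenmacher and Slawski showed that a Gaussian random projection passed through a fixed scalar quantizer carries Fisher information $\Theta((1-\rho)^{-3/2})$ about the cosine similarity $\rho$ as $\rho\to1$. We determine the largest possible information, uniformly in $\rho$ and in the number of bits, over all quantizers with convex cells acting jointly on any number of projections. With $2^B$ cells it has order
$$\min\Big\{\frac{2^B}{(1-\rho)^{3/2}},\ \frac{B}{(1-\rho)^2\ln(e/(1-\rho))}\Big\}.$$
With $b$ bits per projection we also find the constant. Our formula for the optimal variance is exact when $b$ exceeds an explicit threshold. Otherwise it is correct within a factor that is at most $1.08$ and tends to one as $\rho\to1$. At high similarity, this locates the best bit depth to within $o(1)$ bits.

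## 1 Introduction

Random projections (RPs) replace a high-dimensional unit vector by $k$ random linear measurements. For two vectors with cosine similarity $\rho$, each Gaussian measurement yields a bivariate normal pair with correlation $\rho$. Its Fisher information is $I_\infty(\rho)=(1+\rho^2)/(1-\rho^2)^2$ [11]. Growth of order $(1-\rho)^{-2}$ allows small distances to be estimated with the same relative accuracy as large ones, as in the Johnson-Lindenstrauss (J-L) lemma.

Stored projections have finitely many bits, sometimes only a sign [5]. The paper [12] studies maximum likelihood estimation after $b$-bit scalar quantization. Its main theorem gives information $\Theta((1-\rho)^{-3/2})$ for each fixed quantizer, with unspecified dependence on $b$ and on the thresholds. The choice of $b$ under a bit budget is explored there numerically. Achievable variances for block codes go back to [18, 9]. The work [8] shows that every $B$-bit protocol has local minimax risk at least $(1+o(1))(1-\rho)^2/(2B\ln2)$, and attains this order by binning when one vector is unquantized. Sharp rate-distortion formulas for inner products are known for independent Gaussian vectors [15], and for worst-case inputs of which only one is quantized [15, 1]. Those formulas do not describe the dependence on $\rho$.

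Here we treat all quantizers with convex cells. The class contains those of [12], as well as nearest-codeword quantizers, product quantizers and hyperplane tessellations. We show that the exponent $3/2$ limits the whole class, with a constant that is linear in the number of cells and independent of $k$. A second regime begins at about $(1-\rho)^{-1/2}$ cells. In it, the information is smaller by a logarithmic factor than the bound of [8] allows. We identify the sharp constant in this regime, and show that scalar quantization wastes only $O(1)$ bits per projection.

Our lower bound on the variance combines two ingredients. One is an orthogonal decomposition in the spirit of the second-order Stam inequality [13, 2]. The other is a version for convex partitions of Toscani's theorem [17] that the reciprocal Fisher information of a log-concave density is concave along the heat flow.

**Notation.** Throughout, $0<\rho<1$ and $\delta=1-\rho$. Dots denote derivatives of functions of one variable. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a random variable, and $t_\pm=\max\{\pm t,0\}$. Unless stated otherwise, $c,C$ are positive absolute constants.

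**Supplement.** The proofs follow the references.

## 2 Convex quantizers, their Fisher information, and implications

We describe the model first, then state the two theorems and their consequences.

**Setup.** Apply a matrix with $k$ rows and i.i.d. $N(0,1)$ entries to two unit vectors with inner product $\rho$. The images $Z,Z'\in\mathbb R^k$ have i.i.d. standard bivariate normal coordinate pairs with correlation $\rho$.

A *convex quantizer* is a measurable map $Q:\mathbb R^k\to\{1,\dots,M\}$ whose cells $C_r=Q^{-1}(r)$ are convex up to null sets. We discard null cells and assume $M\ge2$. Let $H(Q)\le\log_2M$ be the entropy of $Q(Z)$ in bits. We observe $q=Q(Z)$ and $q'=Q(Z')$, with Fisher information
$$I_Q(\rho)=\sum_{r,s}\frac{\dot\pi_{rs}(\rho)^2}{\pi_{rs}(\rho)},\qquad \pi_{rs}(\rho)=\mathbf P_\rho(q=r,\,q'=s).$$

**Problem statement.** As in [12], accuracy is measured by the inverse information. We study
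$$V^*(b,\rho)=\inf\{k/I_Q(\rho):H(Q)\le kb\},\qquad I_B^*(\rho)=\sup\{I_Q(\rho):M\le2^B\}.$$
Both range over all $k\ge1$ and all convex quantizers on $\mathbb R^k$. The quantizer may be tuned to $\rho$.

**The best quantizer at a given bit depth.** For $b>0$, put
$$V(b,\rho)=\frac{(1-\rho^2)^2}{1+\rho^2}+\frac{2(1-\rho^2)}{4^b-1}+\frac1{(4^b-1)^2},\qquad \kappa=\frac{2\rho^2(1-\rho)^3}{(1+\rho)(1+\rho^2)}.$$
The function $\beta\mapsto\beta\{V(\beta,\rho)-\kappa\}$ is strictly convex on $(0,\infty)$. Let $b_0(\rho)$ be its minimizer.

**Theorem 1.** *For all $b>0$ and $0<\rho<1$,*
$$\kappa+\min_{\beta\ge b}\frac\beta b\{V(\beta,\rho)-\kappa\}\ \le\ V^*(b,\rho)\ \le\ \min_{\beta\ge b}\frac\beta b\,V(\beta,\rho).\tag{1}$$
*The upper bound already holds for quantizers with at most $2^{kb}$ cells. The ratio of the lower to the upper bound is at least $1-\min\{2/27,\delta/4\}$. Moreover,*
$$V^*(b,\rho)=V(b,\rho)\qquad\text{whenever } b\ge b_0(\rho).$$

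With $x=1/(4^b-1)$, the condition $b\ge b_0(\rho)$ reads
$$V(b,\rho)-\kappa\ge 2b\ln4\cdot x(1+x)(1-\rho^2+x).$$
It holds, for instance, at $(b,\rho)=(1,0.2)$, $(2,0.7)$, $(4,0.95)$ and $(6,0.99)$. A choice $\beta>b$ in (1) means spending all bits on a fraction $b/\beta$ of the projections. As $\rho\to0$, the threshold $b_0$ tends to $0.906\ldots$, the critical rate that appears in [15].

**How many projections, and how many bits for each.** Under a total bit budget, the relevant quantity is
$$P(\rho)=\inf_{k,Q}\ H(Q)\,\frac{I_\infty(\rho)}{I_Q(\rho)}.$$
This is the price in bits of the information in one unquantized projection. For a fixed scalar quantizer, [12] gives a price of order $\delta^{-1/2}$.

**Corollary 1.** *As $\rho\to1$,*
$$P(\rho)=\frac12\log_2\frac{2e\ln(1/\delta)}{\delta}+o(1),\qquad b_0(\rho)=\frac12\log_2\frac{2\ln(1/\delta)}{\delta}+o(1).$$
*Vector quantizers with $b_0$ bits per projection attain the price $P(\rho)+o(1)$. Some scalar quantizer with $b=\lceil b_0\rceil$ bits satisfies $b\,I_\infty/I_Q\le P(\rho)+O(1)$.*

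**Growth of the information near $\rho=1$.** The next result makes the theorem of [12] uniform in the quantizer, the number of bits, the dimension and the similarity.

**Theorem 2.** *For all integers $B\ge1$ and all $0<\rho<1$,*
$$c\,\Lambda\le I_B^*(\rho)\le7\Lambda,\qquad \Lambda=\min\Big\{\frac{2^B}{\delta^{3/2}},\ \frac{B}{\delta^2\ln(e/\delta)}\Big\}.$$
*The lower bound is attained by coordinatewise quantization with equally spaced thresholds. In addition, every convex quantizer satisfies*
$$I_Q(\rho)\le\frac{H(Q)\ln4}{\delta^2\ln(e/\delta)}.\tag{2}$$

In [12], asymptotic normality is used to argue against a J-L lemma for a fixed quantizer. Inequality (2) gives a finite-sample obstruction. It applies even if the distance is known up to a constant factor and the quantizer is designed for it.

**Corollary 2.** *Let $0<\varepsilon\le1/2$ and $(1+5\varepsilon)\delta<1$. Suppose that $Q$ is convex and that an estimator $\widehat\rho(q,q')$ satisfies $\mathbf P_{1-t}(|1-\widehat\rho-t|\le\varepsilon t)\ge2/3$ for $t=\delta$ and $t=(1+5\varepsilon)\delta$. Then $H(Q)\ge\ln(e/\delta)/(80\varepsilon^2)$.*

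*Remark.* Convexity cannot be dropped. Hashing-based sketches [10] and periodic quantizers [3] avoid the logarithm at a known scale. For example, let $h(z)=\operatorname{sign}\sin(z/\sqrt\delta)$. The function $t\mapsto\mathbf E_{1-t\delta}[h(Z)h(Z')]$ is convex, and tends to $8\pi^{-2}\sum_{n\text{ odd}}n^{-2}e^{-n^2t}$ as $\delta\to0$. Its derivative at $t=1$ therefore has a nonzero limit, so this single bit carries information of order $\delta^{-2}$.

## 3 A spherical quantizer and a plug-in statistic

The upper bound in (1) uses random coding as in [18, 9], arranged so that the cells are convex. Like [6], the encoder stores a codeword together with its inner product with the input.

**The quantizer.** Fix $\beta>0$ and let $\tau=(1-4^{-\beta})^{1/2}$. Let $a_k(t)$ be the normalized area of the cap $\{c\in\mathbb S^{k-1}:c_1\ge t\}$, which we say has height $t$.

1. Draw a uniform Poisson process $\Pi$ on $\mathbb S^{k-1}$ with mean size $N=k/a_k(\tau)$.
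2. Given $z$, store the codeword $c(z)\in\Pi$ maximizing $\langle c,z\rangle$.
3. Clip $\langle c(z),z\rangle$ to $[0,k]$, round it down to a multiple of $1/k$, and store the result $\gamma(z)$.

Each cell is the intersection of a convex cone with a slab or half-space.

**The statistic.** Put $\widehat z=\gamma(z)c(z)/\tau^2$. We substitute stored quantities into the score of the unquantized model [11]:
$$F=\frac1{\sqrt k}\Big\{\langle\widehat Z,\widehat Z'\rangle-k\rho-\frac{\rho}{1+\rho^2}\Big(\frac{\gamma(Z)^2+\gamma(Z')^2}{\tau^2}-2k\Big)\Big\}.\tag{3}$$
This statistic is asymptotically normal with variance $V(\beta,\rho)$, which leads to the following result.

**Proposition 1.** *For fixed $\beta$ and $\rho$, there are convex quantizers $Q_k$ on $\mathbb R^k$ with at most $2^{k\beta+o(k)}$ cells such that $\liminf_{k\to\infty}I_{Q_k}(\rho)/k\ge1/V(\beta,\rho)$.*

## 4 Conclusion

The exponent $3/2$ of [12] comes from the convexity of the cells, and joint quantization of many projections does not remove it. Adding bits improves the growth rate per bit to $(1-\rho)^{-2}/\ln(e/(1-\rho))$, and no further. One gap remains: for $b<b_0(\rho)$ the two sides of (1) differ slightly, and we have not proved that the right side is the exact value.

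# Supplement: Proofs

## A Preparations

**The score.** The score of $(Z,Z')$ is
$$S=I_\infty\Big\{\langle Z,Z'\rangle-k\rho-\frac\rho{1+\rho^2}\big(|Z|^2+|Z'|^2-2k\big)\Big\},\qquad\|S\|^2=kI_\infty.$$
For $f=f(Z,Z')$ of polynomial growth, $\mathbf E[fS]=\frac d{d\rho}\mathbf E_\rho f$. For a polynomial $f$, Gaussian integration by parts shows that this equals $\mathbf E\sum_i\partial_{z_i}\partial_{z_i'}f$.

The score of $(q,q')$ is $g=\mathbf E[S\mid q,q']$. Hence
$$I_Q=\|g\|^2=\mathbf E[gS]=\max_f\{2\mathbf E[fS]-\|f\|^2\}=\max_{f\ne0}\frac{(\mathbf E[fS])^2}{\|f\|^2},\tag{4}$$
where $f$ ranges over functions of $(q,q')$.

**Smoothed cells.** Let $W\sim N(0,\mathrm{Id})$. For $0<u<1$ and $v\in\mathbb R^k$, define
$$p_r(u,v)=\mathbf P(v+\sqrt u\,W\in C_r),\qquad\psi_r=\ln p_r,\qquad G_r=-\nabla^2\psi_r,$$
with derivatives taken in $v$. Differentiating the Gaussian kernel gives
$$\sqrt u\,\nabla\psi_r=\mathbf E[W\mid v+\sqrt uW\in C_r],\qquad uG_r=\mathrm{Id}-\operatorname{Cov}(W\mid v+\sqrt uW\in C_r).\tag{5}$$
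A convolution of log-concave functions is log-concave [16], so $\psi_r$ is concave in $v$. Thus
$$0\preceq G_r\preceq\mathrm{Id}/u.\tag{6}$$
Differentiating $\sum_rp_r=1$ once and twice yields
$$\sum_rp_r\nabla\psi_r=0,\qquad\sum_rp_r\nabla\psi_r\nabla\psi_r^\top=\sum_rp_rG_r.\tag{7}$$
For a family of functions $\Phi=(\Phi_r)$, write $\mathcal E_u[\Phi]=\mathbf E\sum_r(p_r\Phi_r)(u,Y_u)$, where $Y_u\sim N(0,(1-u)\mathrm{Id})$. Set
$$J(u)=\mathcal E_u[|\nabla\psi|^2]=\mathcal E_u[\operatorname{tr}G].$$
Since $M\ge2$, the $p_r$ are not constant in $v$, and $J>0$.

**Lemma A.1.** *For every convex quantizer:*

(i) *$\dot J(u)=-\mathcal E_u[\operatorname{tr}G^2]$, and $J^2/k\le-\dot J\le J/u$;*

(ii) *$1/J$ is concave on $(0,1)$;*

(iii) *$\int_0^1J(u)\,du\le H(Q)\ln4$.*

Part (ii) is the analogue of [17, Theorem 1], and part (iii) comes from de Bruijn's identity.

*Proof.* Locally uniformly in $u$, we have $\ln(1/p_r)=O(1+|v|^2)$. The moments of $W$ given an event of probability $p$ grow at most polynomially in $\ln(1/p)$. The spatial derivatives of $\psi_r$ are given by conditional cumulants of $W$, so they grow at most polynomially in $v$. This justifies the differentiations under the expectation below.

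From $\partial_up_r=\frac12\Delta p_r$ we obtain
$$\frac d{du}\mathcal E_u[\Phi]=\mathcal E_u[\mathcal D\Phi],\qquad(\mathcal D\Phi)_r=\big(\partial_u-\tfrac12\Delta-\langle\nabla\psi_r,\nabla\rangle\big)\Phi_r.$$
Also $\partial_u\psi_r=\frac12\Delta\psi_r+\frac12|\nabla\psi_r|^2$. This equation and its Hessian give
$$\mathcal D\psi=-\tfrac12|\nabla\psi|^2,\qquad\mathcal DG=-G^2,\qquad\mathcal D\operatorname{tr}G^2=-2\operatorname{tr}G^3-\sum_i\operatorname{tr}\{(\partial_iG)^2\}.$$

The second identity gives the formula for $\dot J$. The bounds in (i) follow from Cauchy-Schwarz and (6).

The third identity gives $\ddot J\ge2\mathcal E_u[\operatorname{tr}G^3]$. Since $G_r\succeq0$, Cauchy-Schwarz gives $\dot J^2\le J\,\mathcal E_u[\operatorname{tr}G^3]$. So $J\ddot J\ge2\dot J^2$, which is (ii).

Finally, $\mathcal E_u[-\psi]$ is the conditional entropy, in nats, of $Q(Y_u+\sqrt uW)$ given $Y_u$. It lies in $[0,H(Q)\ln2]$, and its derivative is $J/2$ by the first identity. This proves (iii). $\square$

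## B Proof of Theorem 1

Write $I=I_Q(\rho)$ and $\eta=\delta/(1+\rho)$. For the lower bound in (1) we may assume $I>0$.

**Lemma B.1.** *We have*
$$\frac1I\ge\frac1{-\dot J(\delta)}+\frac{2\rho\delta}{J(\eta)}+\frac\kappa k.$$

*Proof. Step 1: three linear maps.* Write $Z=U+\xi$ and $Z'=U+\xi'$, where $U,\xi,\xi'$ are independent centered Gaussian vectors with covariances $\rho\,\mathrm{Id}$, $\delta\,\mathrm{Id}$, $\delta\,\mathrm{Id}$. For $f=f(Z,Z')\in L^2$, let
$$f_0=\mathbf E[f\mid U],\quad f_1=\mathbf E[f\mid Z,U]-f_0,\quad f_2=\mathbf E[f\mid Z',U]-f_0,\quad T_0f=f-f_0-f_1-f_2.$$
These four variables are orthogonal, because $Z$ and $Z'$ are independent given $U$.

Let $\widetilde U$ be a conditionally independent copy of $U$ given $Z$. Put $Y=(U+\widetilde U)/(1+\rho)$ and $D=(U-\widetilde U)/\sqrt2$. Since $\operatorname{Cov}(U,\widetilde U)=\rho^2\mathrm{Id}$, the vectors $Y$, $D$, $Z-Y$ are independent, with coordinate variances $1-\eta$, $\rho\delta$, $\eta$. Define
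$$\bar f=\frac{f_1(Z,U)-f_1(Z,\widetilde U)}{\sqrt2},\qquad T_1f=\bar f-\mathbf E[\bar f\mid U,\widetilde U].$$
Then $\|T_1f\|^2\le\|\bar f\|^2=\mathbf E\operatorname{Var}(f_1\mid Z)\le\|f_1\|^2$. Define $T_2$ in the same way from $f_2$ and $Z'$. We obtain
$$\|f\|^2\ge\|T_0f\|^2+\|T_1f\|^2+\|T_2f\|^2.\tag{8}$$

*Step 2: their action on the score.* Let $\sigma=S/I_\infty$ and $R_i=T_i\sigma$. The component $\sigma_1$ equals $\langle Z,U\rangle$ plus a function of $Z$ plus a function of $U$. Therefore
$$R_0=\langle\xi,\xi'\rangle,\qquad R_1=\langle Z-Y,D\rangle.$$
We claim that for all $f\in L^2$,
$$\mathbf E[R_i\,T_if]=\omega_i\,\mathbf E[fS],\qquad\omega_0=\delta^2,\quad\omega_1=\omega_2=\rho\delta\eta.\tag{9}$$
Both sides are continuous in $L^2$, so it suffices to treat polynomials. For $i=0$, integration by parts gives
$$\mathbf E[R_0T_0f]=\mathbf E[R_0f]=\delta^2\,\mathbf E\sum_l\partial_{z_l}\partial_{z_l'}f.$$

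For $i=1$, the variable $R_1$ has mean zero given $(U,\widetilde U)$ and changes sign when these are swapped. Hence $\mathbf E[R_1T_1f]=\sqrt2\,\mathbf E[R_1f_1(Z,U)]$. We have $\sqrt2R_1=h(Z,U)-h(Z,\widetilde U)$ with $h(z,v)=\langle z,v\rangle-|v|^2/(1+\rho)$. Given $(Z,U)$, the law of $\widetilde U$ is $N(\rho Z,\rho\delta\,\mathrm{Id})$. It follows that
$$\sqrt2\,\mathbf E[R_1\mid Z,U]=\frac{\delta\langle U,\xi\rangle-\rho(|\xi|^2-k\delta)}{1+\rho}.$$
This has mean zero given $U$, so its inner product with $f_1$ equals its inner product with $f$. Integration by parts gives
$$\mathbf E[f\langle U,\xi\rangle]=\rho\delta\,\mathbf E\sum_l(\partial_{z_l}^2+\partial_{z_l}\partial_{z_l'})f,\qquad\mathbf E[f(|\xi|^2-k\delta)]=\delta^2\,\mathbf E\sum_l\partial_{z_l}^2f.$$
The pure second derivatives cancel, which proves (9) for $i=1$. The case $i=2$ is symmetric.

Since $\mathbf E[\sigma S]=k$, (9) gives $\|R_i\|^2=\omega_ik$. Now take $f=g-(I/k)\sigma$. By (4) and (9),
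$$\|f\|^2=I-\frac{I^2}{kI_\infty},\qquad\|T_if\|^2=\|T_ig\|^2-\frac{\omega_iI^2}k.$$
A direct calculation shows that $1/I_\infty-\omega_0-\omega_1-\omega_2=\kappa$. Thus (8) becomes
$$I\ge\sum_{i=0}^2\|T_ig\|^2+\frac{\kappa I^2}k.\tag{10}$$

*Step 3: using the quantization.* The variable $T_0g$ is a function of $(q,q',U)$. By (5),
$$\mathbf E[R_0\mid q,q',U]=\delta^2\langle\nabla\psi_q,\nabla\psi_{q'}\rangle(\delta,U).$$
By conditional independence and (7), its second moment is $\delta^4\,\mathbf E\operatorname{tr}\{(\sum_rp_rG_r)^2\}$. By Jensen's inequality and Lemma A.1(i), this is at most $-\delta^4\dot J(\delta)$. Cauchy-Schwarz applied to $\mathbf E[R_0T_0g]=\delta^2I$ now gives
$$\|T_0g\|^2\ge I^2/(-\dot J(\delta)).$$

Likewise, $T_1g$ is a function of $(q,Y,D)$. The variable $\mathbf E[R_1\mid q,Y,D]=\eta\langle\nabla\psi_q(\eta,Y),D\rangle$ has second moment $\eta^2\rho\delta J(\eta)$. So (9) gives
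$$\|T_1g\|^2\ge\rho\delta I^2/J(\eta),$$
and the same holds for $T_2g$. Insert these three bounds in (10) and divide by $I^2$. $\square$

**The lower bound in (1).** Let $H(Q)\le kb$ and $\ell=1/J$. By Lemma A.1, $\ell$ is concave and $\dot\ell\ge1/k$. Write its tangent at $\eta$ as $u\mapsto(u+x)/m$, where $0<m\le k$. The tangent dominates $\ell>0$ on $(0,1)$, so $x\ge0$ and
$$kb\ln4\ge\int_0^1\frac{m\,du}{u+x}.$$
Hence $x>0$. With $\beta=kb/m\ge b$, the inequality says that $x\ge1/(4^\beta-1)$.

Let $a=\dot\ell(\delta)$. Since $\eta<\delta$, concavity gives $0<a\le1/m$ and $\ell(\delta)\ge\ell(\eta)+a(\delta-\eta)$. The function $a\mapsto\{\ell(\eta)+a(\delta-\eta)\}^2/a$ is nonincreasing as long as $a(\delta-\eta)\le\ell(\eta)$. This covers $(0,1/m]$, because $\delta-\eta=\rho\eta\le\eta+x$. Therefore
$$\frac1{-\dot J(\delta)}=\frac{\ell(\delta)^2}{\dot\ell(\delta)}\ge\frac{(\delta+x)^2}m.$$
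Lemma B.1 now yields
$$\frac kI\ge\kappa+\frac km\big\{(\delta+x)^2+2\rho\delta(\eta+x)\big\}=\kappa+\frac\beta b\Big\{\frac1{I_\infty}-\kappa+2(1-\rho^2)x+x^2\Big\}.$$
The last expression in braces is at least $V(\beta,\rho)-\kappa$, as required.

**The upper bound in (1).** Fix $\beta\ge b$ and take $Q_k$ from Proposition 1 (proved in Section F), with $M_k$ cells. Regard it as a quantizer in dimension $n=\max\{k,\lceil b^{-1}\log_2M_k\rceil\}$ that ignores the added coordinates. It has at most $2^{nb}$ convex cells, and $n\le k(\beta/b+o(1))$. Letting $k\to\infty$ gives $V^*(b,\rho)\le(\beta/b)V(\beta,\rho)$.

**Comparison of the bounds.** Since $V\ge1/I_\infty$, we have $V-\kappa\ge(1-\kappa I_\infty)V$, where
$$\kappa I_\infty=\frac{2\rho^2(1-\rho)}{(1+\rho)^3}.$$
This is at most $\delta/4$, because $2\rho^2/(1+\rho)^3$ increases on $[0,1]$. It also equals $2z^2(1-2z)\le2/27$, with $z=\rho/(1+\rho)$.

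The function $t/(e^t-1)=\frac t2\coth\frac t2-\frac t2$ is positive, decreasing and strictly convex on $(0,\infty)$. So is $1/(e^t-1)$, and hence so is their product. Taking $t=\beta\ln4$ shows that $\beta(V-\kappa)$ is strictly convex. It tends to infinity at both ends, since $1/I_\infty>\kappa$. Both $\beta(V-\kappa)$ and $\beta V$ therefore increase for $\beta\ge b_0$. For $b\ge b_0$, both minima in (1) are attained at $\beta=b$, and both sides equal $V(b,\rho)$. $\square$

## C Proof of Corollary 1

Theorem 1, applied with $b=H(Q)/k$ for the lower bound and $b=b_0$ for the upper bound, gives
$$b_0I_\infty\{V(b_0,\rho)-\kappa\}\le P(\rho)\le b_0I_\infty V(b_0,\rho).\tag{11}$$
Put $L=\ln(1/\delta)$ and $y=1/\{\delta(4^\beta-1)\}$. Uniformly in $\beta$, both $\beta I_\infty V$ and $\beta I_\infty(V-\kappa)$ equal $(1+O(\delta))\Psi(y)/\ln4$, where
$$\Psi(y)=\Big(1+2y+\frac{y^2}2\Big)\ln\Big(1+\frac1{\delta y}\Big).$$

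We have $\Psi(1/(2L))=L+\ln(2L)+1+o(1)$. For $y\ge1$ we have $\Psi(y)\ge2L$, since $y\ln(1+1/(\delta y))$ increases in $y$. For $y\le1$,
$$\Psi(y)\ge L+\ln(1/y)+2yL\ge L+\ln(2L)+1.$$
The gap in the last inequality tends to zero only if $2yL\to1$. Since $\delta L\to0$, the value of $y$ at $\beta=b_0$ minimizes $\Psi$ up to $o(1)$. So $2yL\to1$ there, and both sides of (11) equal $\{L+\ln(2L)+1\}/\ln4+o(1)$. This proves the two expansions and the claim on vector quantizers.

For the scalar claim we use Zador's theorem [7, Section 6]: a real random variable with a finite moment of order greater than four has $n$-point nearest-neighbor quantizers with $L^4$ error $O(1/n)$. Apply it to $|Z|$ with $n=2^{b-1}$ and keep the sign. This gives a $b$-bit scalar quantizer whose reconstruction has $L^4$ error at most $C2^{-b}$. For $k=1$,
$$S=\frac{(Z+Z')^2}{4(1+\rho)^2}-\frac{(Z-Z')^2}{4\delta^2}+\text{const}.$$
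Let $\widehat S$ be the same expression evaluated at the reconstructions. For $b=\lceil b_0\rceil$ we have $4^{-b}=O(\delta/L)$. The $L^4$ norm of $Z-Z'$ is $O(\sqrt\delta)$. Factoring the differences of squares and using Cauchy-Schwarz gives $\|S-\widehat S\|\le C2^{-b}\delta^{-3/2}$. Hence
$$I_\infty-I_Q=\|S-g\|^2\le\|S-\widehat S\|^2=O(I_\infty/L).$$
Thus $bI_\infty/I_Q=b(1+O(1/L))=P(\rho)+O(1)$. $\square$

## D Proof of Theorem 2

**The entropy bound.** Lemmas B.1 and A.1(i) give
$$I_Q\le-\dot J(\delta)\le J(\delta)/\delta.\tag{12}$$
By Lemma A.1(i), $J(u)$ is nonincreasing and $uJ(u)$ is nondecreasing. Splitting the integral at $\delta$ gives $\int_0^1J\ge\delta J(\delta)\{1+\ln(1/\delta)\}$. Together with Lemma A.1(iii), this proves (2).

**The bound $I_Q\le7M\delta^{-3/2}$.** For $\delta>1/2$ it follows from (2). Assume $\delta\le1/2$ and put $\lambda=\sqrt{\rho/\delta}\ge1$. Let $y$ be standard normal in $\mathbb R^k$, with density $\phi_k$. Fix a cell $r$ and define, at the point $(\delta,\sqrt\rho\,y)$,
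$$p=p_r,\qquad w=\sqrt\delta\,\nabla\psi_r,\qquad A=\delta G_r,\qquad\zeta=\langle y,w\rangle.$$
Then $\nabla_yp=\lambda pw$, $\nabla_yw=-\lambda A$ and $0\preceq A\preceq\mathrm{Id}$. We prove two estimates:
$$\mathbf E[p\,e^\zeta\det(\mathrm{Id}+\lambda A)]\le1,\qquad\mathbf E[p\,\zeta_+]\le1/\lambda.\tag{13}$$

The first uses a change of variables by a gradient map, as in [4]. The map $y\mapsto y-w(y)$ is the gradient of a strictly convex function, so it is injective. Hence
$$1\ge\int\phi_k(y-w)\det(\mathrm{Id}+\lambda A)\,dy=\mathbf E\big[e^{\zeta-|w|^2/2}\det(\mathrm{Id}+\lambda A)\big].$$
By (5), $w$ is the mean of $W$ given an event of probability $p$. Jensen's inequality gives $e^{|w|^2/2}=\mathbf E_We^{\langle w,W\rangle}\ge pe^{|w|^2}$. So $p\le e^{-|w|^2/2}$, and the first estimate follows.

The second uses the outer normal rays of [14]. For $0<t<\sup p$, the set $\{p\ge t\}$ is convex, with smooth boundary and outer normal $n=-\nabla_yp/|\nabla_yp|$. For $y$ on the boundary and $s>0$, the map $(y,s)\mapsto y+sn$ is injective with Jacobian at least one. Thus
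$$1\ge\int_{\{p=t\}}\phi_k(y)\int_0^\infty e^{-s\langle y,n\rangle-s^2/2}\,ds\,d\mathcal H^{k-1}\ge\int_{\{p=t\}}\langle y,n\rangle_-\,\phi_k\,d\mathcal H^{k-1},$$
where we used $e^{-sh}\ge sh_-$. Integrating over $t\in(0,1)$ and applying the coarea formula gives $\mathbf E\langle y,\nabla_yp\rangle_+\le1$. This is the second estimate.

Now put $\theta=\ln2\cdot\operatorname{tr}A$. Expand the determinant in powers of $\lambda\ge1$, and use $1+a\ge2^a$ on $[0,1]$. This gives
$$\det(\mathrm{Id}+\lambda A)\ge\lambda\{\det(\mathrm{Id}+A)-1\}\ge\lambda(e^\theta-1)\ge\lambda\theta e^{\theta/2}.$$
Considering the cases $\zeta\ge-\theta/2$ and $\zeta<-\theta/2$, we get
$$\theta\le\lambda^{-1}e^\zeta\det(\mathrm{Id}+\lambda A)+2\zeta_-.$$
Multiply by $p$, take expectations and sum over the cells. By (7), $\sum p\zeta=0$, so $\sum p\zeta_-=\sum p\zeta_+$. Hence (13) gives
$$\ln2\cdot\delta J(\delta)\le3M/\lambda\le3M\sqrt{2\delta}.$$
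Since $3\sqrt2/\ln2<7$, the claim follows from (12). Together with (2), it gives $I_B^*\le7\Lambda$.

**The lower bound.** Let $b_1=1+\lfloor\log_2\delta^{-1/2}\rfloor$. Then $2^{b_1}\ge\delta^{-1/2}$ and $b_1\le\ln(e/\delta)$. For an integer $1\le b\le b_1$, take $k=1$ and the $n=2^b-1$ thresholds $t_i=i\sqrt\delta$, $|i|<2^{b-1}$. They all lie in $[-1,1]$. Number the cells consecutively and let $f=(q-q')^2$.

Let $\varphi_\rho$ be the bivariate normal density. From $\frac d{d\rho}\mathbf P_\rho(Z\ge s,Z'\ge t)=\varphi_\rho(s,t)$ we get
$$|\mathbf E[fS]|=2\sum_{i,l}\varphi_\rho(t_i,t_l)\ge2\sum_i\varphi_\rho(t_i,t_i)\ge cn/\sqrt\delta.$$
The number $|q-q'|$ counts the thresholds between $Z$ and $Z'$, so it is at most $1+|Z-Z'|/\sqrt\delta$. The midpoint $(Z+Z')/2$ is independent of $Z-Z'$ and has density at most one. Given $Z-Z'$, each threshold therefore lies between $Z$ and $Z'$ with probability at most $|Z-Z'|$. It follows that
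$$\|f\|^2\le n\,\mathbf E\big[|Z-Z'|\,(1+|Z-Z'|/\sqrt\delta)^3\big]\le Cn\sqrt\delta.$$
By (4), $I_Q\ge c\,2^b\delta^{-3/2}$.

If $B\le b_1$, take $b=B$. Otherwise apply the $b_1$-bit quantizer to each of $\lfloor B/b_1\rfloor\ge B/(2b_1)$ projections. Information adds over independent coordinates, so $I_Q\ge cB/\{\delta^2\ln(e/\delta)\}$. $\square$

## E Proof of Corollary 2

Since $(1+5\varepsilon)(1-\varepsilon)>1+\varepsilon$, the two success events are disjoint. The two laws of $(q,q')$ are thus at total variation distance at least $1/3$. By Cauchy-Schwarz, $\sum_{r,s}|\dot\pi_{rs}|\le\sqrt{I_Q}$. Also $t^2\ln(e/t)$ increases on $(0,1)$. So (2) gives
$$\frac13\le\frac12\int_\delta^{(1+5\varepsilon)\delta}\sqrt{I_Q(1-t)}\,dt\le\frac{5\varepsilon}2\sqrt{\frac{H(Q)\ln4}{\ln(e/\delta)}}.$$
The claim follows from $225\ln4/4<80$. $\square$

## F Proof of Proposition 1

Constants in this section may depend on $\beta$ and $\rho$. We use the standard estimate $a_k(t)=\Theta(k^{-1/2}(1-t^2)^{k/2})$, which holds uniformly on compact subsets of $(0,1)$. It gives $N=2^{k\beta+o(k)}$. The event $\mathcal A=\{1\le|\Pi|\le2N\}$ has probability tending to one. On $\mathcal A$, the quantizer has at most $2N(k^2+1)$ cells. We set $F=0$ if $\Pi$ is empty.

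For fixed $z\ne0$, let $\chi=\langle c(z),z\rangle/|z|$. The cap of height $\tau$ around $z$ contains no codeword with probability $e^{-k}$. Also $\mathbf P(\chi>\tau+k^{-3/4})\le Na_k(\tau+k^{-3/4})\to0$. Hence
$$\chi=\tau+O_P(k^{-3/4}).\tag{14}$$

**Decoupling the two codewords.** Condition on $(Z,Z')$, and let $K,K'$ be the caps of height $\tau$ around their directions. With probability tending to one, the cosine between $Z$ and $Z'$ is at most $\rho_1=(1+\rho)/2$. In that case $K\cap K'$ lies in a cap of height $\tau\sqrt{2/(1+\rho_1)}>\tau$. The expected number of codewords in $K\cap K'$ then tends to zero.

Take independent copies $\Pi_1,\Pi_2$ of the codebook and realize $\Pi=(\Pi_1\cap K)\cup(\Pi_2\setminus K)$. Given $(Z,Z')$, this has the required Poisson law. With probability tending to one,
$$\Pi\cap K=\Pi_1\cap K\ne\emptyset,\qquad\Pi\cap K'=\Pi_2\cap K'\ne\emptyset.$$
To find the limit law of $(F,S/\sqrt k)$, we may therefore encode $Z$ with $\Pi_1$ and $Z'$ with $\Pi_2$.

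**The limit law.** By rotation invariance, $c(Z)=\chi Z/|Z|+\sqrt{1-\chi^2}\,n$, where $n$ is uniform on the unit sphere of $Z^\perp$. The corresponding vector $n'$ is conditionally independent of $n$ given $(Z,Z')$. Realize $n,n'$ as the normalized projections of independent standard normal vectors $W,W'$ onto $Z^\perp$ and $Z'^\perp$.

Put $x=(1-\tau^2)/\tau^2=1/(4^\beta-1)$. By (14),
$$\gamma(Z)^2/\tau^2=|Z|^2+O_P(k^{1/4}),\qquad\big|\widehat Z-Z-\sqrt x\,|Z|\,n\big|=O_P(k^{-1/4}).$$
The law of large numbers gives
$$|Z|\langle n,Z'\rangle=\langle W,Z'-\rho Z\rangle+o_P(\sqrt k),\qquad|Z||Z'|\langle n,n'\rangle=\langle W,W'\rangle+o_P(\sqrt k).$$
The same statements hold with the two vectors exchanged. Substituting in (3),
$$F=\frac1{\sqrt k}\Big\{\frac S{I_\infty}+\sqrt x\,\langle W,Z'-\rho Z\rangle+\sqrt x\,\langle W',Z-\rho Z'\rangle+x\langle W,W'\rangle\Big\}+o_P(1).$$
The four terms are uncorrelated, and each is a sum over i.i.d. coordinates. By the central limit theorem, $(F,S/\sqrt k)$ converges in law to a centered Gaussian pair $(F_*,S_*)$ with
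$$\mathbf EF_*^2=V:=V(\beta,\rho),\qquad\mathbf E[F_*S_*]=1.$$

**From the limit law to the information.** Let $h$ be bounded and continuous. For each codebook, apply (4) with $f=\sqrt k\,h(F)$, and then average over the codebooks in $\mathcal A$. The variables $S/\sqrt k$ are bounded in $L^2$, hence uniformly integrable. Therefore
$$\liminf_{k\to\infty}\frac1k\,\mathbf E[I_Q\mathbf 1_{\mathcal A}]\ge2\,\mathbf E[h(F_*)S_*]-\mathbf E[h(F_*)^2].$$
Let $h$ run through truncations of $t\mapsto t/V$. The right side tends to $1/V$. For each $k$, some codebook in $\mathcal A$ has information at least $\mathbf E[I_Q\mathbf 1_{\mathcal A}]$. These codebooks give the required quantizers $Q_k$. $\square$
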